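# Zero-crossing cost and optimal relaxation rate of dynamical Ising solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of Ising machines on the Sherrington–Kirkpatrick (SK) model suggest that the residual energy falls as a power of the annealing time, and that progress depends on spins crossing zero. We determine how far these observations can be pushed. We treat all solvers built from matrix-vector products, noise and site-wise operations, take the large-size limit first, and use the recent full-support theorem for the Parisi minimizer. We prove three lower bounds and match each by a construction. A solver that couples only signs needs $\Theta(1/\epsilon)$ zero crossings per spin to reach residual energy $\epsilon$. Any solver that takes small steps needs $\exp[\Theta(\epsilon^{-1/2})]$ crossings per spin to move a macroscopic distance while staying within $\epsilon$ of the ground state. Along a single run whose consecutive readouts remain correlated, the best possible convergence rate is $\Theta(1/\log^2 t)$. A power law in the length of a rescaled schedule is not excluded, but no such single run can obey one.

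## I. Introduction

Many discrete optimization problems ask for the minimum of an Ising energy density,

$$
H_N(s)=-\frac1{2N}\sum_{ij}s_iJ_{ij}s_j,\qquad s\in\{-1,+1\}^N .
$$

Dynamical solvers evolve real amplitudes and report their signs [1]. Examples are the coherent Ising machine (CIM), its variants simCIM and digCIM, and simulated bifurcation. Their standard benchmark is the SK model, whose ground-state energy tends to $E_\infty=-P_*\approx-0.7632$ [2].

Zhou *et al.* [3] studied these machines by dynamical mean-field theory. They argued that the decoded energy improves only while spins keep crossing zero, and called the loss of this activity an effective gap. They also fitted the final energy of annealing runs of length $t$ by

$$
E_{\rm dec}(t)-E_\infty\approx Bt^{-\xi},\tag{1}
$$

with $\xi$ between $0.71$ and $0.93$. This raises two questions. How many zero crossings does a given accuracy require? Could a better schedule, or a better machine, achieve Eq. (1) along one uninterrupted run?

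In this paper we answer both, with $N\to\infty$ taken first. For solvers such as digCIM, which couple only signs, reaching residual energy $\epsilon$ takes order $1/\epsilon$ crossings per spin. For every solver that takes small steps, moving a macroscopic distance at that energy takes $\exp[\Theta(\epsilon^{-1/2})]$ crossings per spin. The argument behind the second bound also limits a single run to the rate $1/\log^2t$, provided consecutive readouts stay correlated.

The best known algorithms give the point of comparison. Montanari [4] and El Alaoui, Montanari and Sellke [5] reached any fixed accuracy by message passing, and Herman *et al.* [6] reduced the cost to $O(1/\epsilon)$ matrix-vector products. These algorithms fix $\epsilon$ in advance. They assume full support of the Parisi minimizer, which Chen [7] established at zero temperature following Lopatto [8]; see also [9]. Our proofs use Chen's theorem.

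The closest precursors of the lower bounds are heuristic. Cugliandolo and Kurchan [10] predicted ultrametric time correlations in SK aging, and Berthier, Barrat and Kurchan [11] studied the resulting hierarchy of time scales. Franz, Parisi and Virasoro [12] computed by replicas a free-energy cost for violating ultrametricity. We obtain a rigorous relation between energy and separation of time scales, without assuming equilibrium or detailed balance. For convex gradient descent, not knowing the stopping time is known to worsen polynomial rates [13]. Here the loss is from a polynomial rate to a logarithmic one.

Section II defines the solvers. Sections III–V state the three results and explain their mechanisms. The proofs are in Appendices A–E.

## II. Solvers and Their Mean-field Limit

Let $J=(W+W^{\mathsf T})/\sqrt2$, where $W$ has independent $N(0,1/N)$ entries. We keep the diagonal, which shifts all energies by the same $o(1)$.

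A *solver* is a finite or infinite list of instructions that depends on neither $N$ nor $J$. Each instruction produces a vector in $\mathbb R^N$ in one of three ways:

1. it draws a fresh standard Gaussian vector;
2. it multiplies an earlier vector by $J$;
3. it applies a polynomially bounded Borel function, site by site, to earlier vectors.

Some $\pm1$-valued vectors $s^0,s^1,\dots$ are designated as *readouts*. The Euler–Maruyama schemes of CIM, simCIM and digCIM are solvers, for every step size and every schedule of gain and temperature. Momentum, auxiliary variables and unlimited memory at each site are also allowed.

By the mean-field theorem recalled in Appendix A, the limits

$$
\epsilon_k=\lim_{N\to\infty}H_N(s^k)-E_\infty,\qquad Q(k,l)=\lim_{N\to\infty}\frac{s^k\cdot s^l}{N}
$$

exist almost surely and are deterministic. Define

$$
\mu_k=\frac{1-Q(k,k+1)}2,\qquad L(k_0,k_1)=\sum_{k_0\le k<k_1}\mu_k .
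$$

Thus $\mu_k$ is the fraction of spins that change sign in step $k$, and $L$ is the number of zero crossings per spin. Up to normalization, $L$ is the time integral of the zero-crossing rate of Ref. [3].

## III. Crossings Needed to Descend

Call a solver *digitized* if each $s^k$ is a site-wise function of noise and of $Js^0,\dots,Js^{k-1}$. Both digCIM and discrete simulated bifurcation are digitized.

**Theorem 1.** (a) There is an absolute constant $c>0$ such that every digitized solver satisfies, for all $k$,

$$
\epsilon_k\ge\frac{c}{1+L(0,k)} .
$$

(b) For every $\epsilon\in(0,1)$, some digitized solver reaches $\epsilon_k\le\epsilon$ with $L(0,k)\le4/\epsilon+3$.

The number of steps does not appear in the bound. For these machines it makes the effective-gap criterion rigorous: bounded total activity leaves a positive residual energy, however long the run.

The mechanism is a tracking problem. In a near-optimal run, the conditional mean of each final spin diffuses, and a linear filter of that spin's past signs must follow it to within order $\sqrt\epsilon$. The filter follows a predetermined curve until the spin next crosses zero. The same tradeoff occurs in event-triggered sampling of Brownian motion [14].

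## IV. Crossings Needed to Move

The next result also covers solvers that couple analog amplitudes.

**Theorem 2.** (a) For every $\rho\in(0,1]$ there are $c,\mu_*,\epsilon_*>0$ with the following property. Suppose a solver has $\epsilon_k\le\epsilon\le\epsilon_*$ for $k_0\le k\le k_1$, and $\mu_k\le\mu_*$ for $k_0\le k<k_1$. If $s^{k_0}$ and $s^{k_1}$ differ on a limiting fraction at least $\rho$ of the sites, then

$$
L(k_0,k_1)\ge\exp\left(c/\sqrt\epsilon\right).
$$

(b) For every $\mu>0$ there is $C$ such that, for all small $\epsilon$, some solver passes from a configuration to its negative with all $\epsilon_k\le\epsilon$, all $\mu_k\le\mu$, and $L\le\exp(C/\sqrt\epsilon)$.

This obstruction persists when the crossing rate stays positive. Since $L$ is at most the number of steps, it applies to any long annealing run of $S$ small steps. Once the residual energy stays below a small multiple of $1/\log^2S$, the readout can no longer move a distance $\rho$, even though spins may keep flipping.

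To see why, attach to each near-optimal readout a hierarchy of coarse approximations, indexed by a clock $q\in[0,1]$. Two readouts that differ slightly at one level have different local susceptibilities there, so they separate at finer levels. At squared distance of order $\sqrt\epsilon$, the separation typically doubles within a clock interval of order $\sqrt\epsilon$. A path of such readouts must therefore double its length order $\epsilon^{-1/2}$ times.

A readout can avoid this expansion at a few levels by spending its residual energy there, and different readouts can choose different levels. Handling these exceptions is what gives the sharp exponent (Appendix D). The idea resembles the principle that a curve which wiggles at most scales has dimension above one [15].

## V. Time Dependence Along a Single Run

**Theorem 3.** (a) For every $\kappa\in(0,1)$ there is $c>0$ such that every infinite solver with $|Q(k,k+1)|\ge\kappa$ for all large $k$ satisfies

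$$
\limsup_{k\to\infty}\ \epsilon_k\log^2k\ge c .
$$

(b) For every $\kappa\in(0,1)$ there are a constant $C$ and a solver, using one matrix-vector product per step, such that $Q(k,k+1)\ge\kappa$ and $\epsilon_k\le C/\log^2k$ for all large $k$.

The hypothesis in (a) holds, for example, whenever at most $49\%$ of the spins flip in each step. It cannot be dropped. Rerunning an $O(1/\epsilon)$ algorithm with doubling budgets, and displaying the last completed output, gives $\epsilon_k=O(1/k)$. By (a), such a solver must infinitely often replace its readout by a nearly orthogonal one.

The proof shows that a faster rate would force the coarse approximations of the readouts to converge. They cannot converge, because higher accuracy requires spreading them over more and more rounds of multiplication by $J$.

The fits in Eq. (1) compare separate runs, each with a schedule stretched to its own length. Theorem 3 does not contradict them. It shows that, under its overlap hypothesis, no choice of gain, temperature, momentum or amplitude control turns them into a law of relaxation along one run.

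## VI. Conclusion

We have determined three costs for dynamical solvers of the SK model. Digitized descent takes $\Theta(1/\epsilon)$ crossings per spin. Motion by small steps within $\epsilon$ of the ground state takes $\exp[\Theta(\epsilon^{-1/2})]$. The optimal rate along one run with correlated consecutive readouts is $\Theta(1/\log^2t)$.

The constants in the lower bounds are not explicit, and run times that grow with $N$ are not covered. The matching solvers use the Parisi solution, and we do not claim that CIM or digCIM attains their rates. Whether Eq. (1) holds asymptotically for the stretched schedules of Ref. [3] is not settled here.

## Appendix A: Mean-field Space and Parisi Diffusion

**The mean-field limit.** We use state evolution in the form of Yang's master theorem [16], applied to $W$ and $W^{\mathsf T}$. It says that the site average of any polynomially bounded function of finitely many vectors of a solver converges almost surely to an expectation over limit variables. These variables are defined as follows.

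- Fresh Gaussian vectors become coordinates of an i.i.d. Gaussian sequence $\omega$.
- Site-wise functions act unchanged.
- A product $Jv$ becomes $\phi_v+\sum_l\mathbb E[\partial v/\partial\phi_{v_l}]\,v_l$, where the $v_l$ are the previously multiplied vectors.

The fields $\phi$ are centered Gaussian, independent of $\omega$, with $\mathbb E\phi_v\phi_w=\mathbb Evw$. The expected derivatives are defined by Gaussian integration by parts.

We realize all these variables on one space, graded by depth as in the tree expansion of Ref. [17]. Let $\mathcal F_0=\sigma(\omega)$ and $\mathcal H_0=L^2(\mathcal F_0)$. Given $\mathcal H_j$, attach a new independent Brownian motion on $[0,1]$ to each vector of an orthonormal basis. Extend linearly to obtain $W^j_\tau(v)$ for $v\in\mathcal H_j$. Let $\mathcal F_{j+\tau}$ be generated by $\mathcal F_j$ and these motions up to time $\tau$, and put $\mathcal H_{j+1}=L^2(\mathcal F_{j+1})\ominus L^2(\mathcal F_j)$.

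On $\mathcal H=\bigoplus_j\mathcal H_j$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Define $Zv=W^j_1(v)$ for $v\in\mathcal H_j$. Then $Z$ is an isometry that maps $\mathcal H_j$ into $\mathcal H_{j+1}$, and we may take $\phi_v=Zv$. Gaussian integration by parts identifies the reaction term with $Z^*v$. Hence $J$ acts as $Z+Z^*$.

A *state* is a $\pm1$-valued $\sigma\in\mathcal H$. Its *error* is

$$
\epsilon(\sigma)=P_*-\langle\sigma,Z\sigma\rangle .
$$

Readouts become states, with $\epsilon_k=\epsilon(s^k)$, $Q(k,l)=\langle s^k,s^l\rangle$ and $\|s^{k+1}-s^k\|^2=4\mu_k$.

**The Parisi solution.** Let $\gamma$ be the zero-temperature Parisi minimizer [2]. It is nondecreasing and integrable on $[0,1)$, and

$$
\Phi_q+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=|x|,\qquad P_*=\Phi(0,0)-\tfrac12\int_0^1q\gamma\,dq .
$$

For a Brownian motion $B$, let $dX=\gamma\Phi_x(q,X)\,dq+dB$ with $X(0)=0$. Let $M,U,V$ denote $\Phi_x,\Phi_{xx},\Phi_{xxx}$ evaluated at $(q,X(q))$. We use the following facts from Ref. [7] (Theorem 1.3, Proposition 3.2, and Lemmas 3.1, 3.3 and 3.4).

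- The function $\gamma$ is smooth and strictly increasing on $[0,1)$, and $\mathbb EM(q)^2=q$.
- For $0<q<1$, the variable $X(q)$ has a density.
- For $q<1$, $\Phi$ is even in $x$, with $|\Phi_x|<1$ and $\Phi_{xx}>0$. Also $\Phi_{xxx}\le0$ for $x>0$.
- For each $\bar q<1$, all $x$-derivatives of $\Phi$ of positive order are bounded and continuous on $[0,\bar q]\times\mathbb R$.

By the PDE, these derivatives are also Lipschitz in $q$ there. Put $\chi=\mathbb EU$. Itô's formula gives

$$
dM=U\,dB,\qquad\mathbb EU^2=1,\qquad dU=-\gamma U^2dq+V\,dB,\qquad\chi'=-\gamma.\tag{A1}
$$

Moreover, $M(1)=\pm1$ and $\int_0^1\chi=P_*$; see Ref. [5] or Eq. (4.4) of Ref. [6]. Over an interval of length $h$ in $[0,\bar q]$, the increments satisfy, in $L^2$,

$$
\Delta M=U\,\Delta B+O(h),\qquad\Delta U=V\,\Delta B+O(h),\tag{A2}
$$

with $U$ and $V$ taken at the left endpoint.

We also need the strict inequality

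$$
\Phi_{xxx}(q,x)<0\qquad(0<q<1,\ x>0).\tag{A3}
$$

The function $w=\Phi_{xxx}$ solves $w_q+\frac12w_{xx}+\gamma\Phi_xw_x+3\gamma\Phi_{xx}w=0$. By the strong maximum principle, an interior zero would force $w(q,\cdot)\equiv0$ on $(0,\infty)$. Then $\Phi_{xx}$ would be a positive constant there, contradicting $|\Phi_x|<1$.

Below, $0<\underline q<\bar q<1$ are fixed. Constants $c,C$ may depend on them and may change from line to line.

## Appendix B: One Low-energy State

Let $\sigma$ be a state with components $\sigma_j\in\mathcal H_j$, and put $\Delta_j=\|\sigma_j\|^2$. At *depth* $r\ge0$ define

$$
m_r=\mathbb E[\sigma|\mathcal F_r],\qquad b_r=\mathbb E[Z\sigma|\mathcal F_r],\qquad q_r=\|b_r\|^2 .
$$

Then $b_{j+\tau}=b_j+W^j_\tau(\sigma_j)$. The *clock* $q_r$ rises continuously from $0$ to $1$, with slope $\Delta_j$ on $[j,j+1]$. On that interval,

$$
\|m_r\|^2\ge\|m_j\|^2=q_{j+1}\ge q_r.\tag{B1}
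$$

We can write $b_r=B(q_r)$ for a Brownian motion $B$ attached to $\sigma$. Let $X_r,M_r,U_r,V_r$ be the Parisi processes driven by $B$, evaluated at $q_r$. The difference $e_r=m_r-M_r$ is a martingale.

The next lemma is the duality argument of Ref. [5] with its remainder retained.

**Lemma 1.** If $\epsilon(\sigma)\le\epsilon$, then

(a) $\int\gamma(q_r)(\|m_r\|^2-q_r)\,dq_r\le2\epsilon$;

(b) $\|e_r\|^2\le C\epsilon$ whenever $q_r\le\bar q$;

(c) $\sum_{j:\,q_{j+1}\ge\underline q}\Delta_j^2\le C\epsilon$.

*Proof.* Let $Y_r=b_r+\int_0^r\gamma m\,dq$. Itô's formula and the PDE give

$$
\mathbb E|Y_\infty|=\Phi(0,0)+\tfrac12\int\gamma\left(\|m\|^2-\|m-\Phi_x(q,Y)\|^2\right)dq .
$$

The passage to $q=1$ is justified because $\gamma$ is integrable and $|m|,|\Phi_x|\le1$. On the other hand,

$$
\mathbb E|Y_\infty|\ge\mathbb E\sigma Y_\infty=\langle\sigma,Z\sigma\rangle+\int\gamma\|m\|^2dq .
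$$

Combining the two displays with the formula for $P_*$ yields

$$
\int\gamma(\|m\|^2-q)\,dq+\int\gamma\|m-\Phi_x(q,Y)\|^2dq\le2\epsilon(\sigma).\tag{B2}
$$

Both integrands are nonnegative by (B1). This proves (a).

Next, $Y-X=\int\gamma\,(m-\Phi_x(q,X))\,dq$. By (B2) and Gronwall's inequality, $\|Y_r-X_r\|\le C\sqrt\epsilon$ up to clock $(1+\bar q)/2$. Hence $\int\gamma\|e\|^2dq\le C\epsilon$ over that range. Since $\|e_r\|$ is nondecreasing, (b) follows.

Finally, suppose $q_{j+1}\ge\underline q$. The upper half of $[q_j,q_{j+1}]$ lies above $\underline q/2$. By (B1), it contributes at least $\gamma(\underline q/2)\Delta_j^2/8$ to the integral in (a). This proves (c). ∎

Since $\underline q$ is arbitrary, (c) implies, uniformly over states,

$$
\sup_j\Delta_j\to0\quad\text{as }\epsilon(\sigma)\to0.\tag{B3}
$$

Put $\ell_r=\Delta_{\lfloor r\rfloor}+\Delta_{\lfloor r\rfloor+1}$. Define the *expense* of $\sigma$ on a depth window by

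$$
\nu_\sigma(R,R')=\|e_{R'}\|^2-\|e_R\|^2+\int_R^{R'}\ell_r^2\,dr .
$$

It is nonnegative and additive over adjacent windows. By Lemma 1,

$$
\nu_\sigma(R,R')\le C\epsilon\quad\text{if }\underline q\le q_R\le q_{R'}\le\bar q.\tag{B4}
$$

**Proof of Theorem 1(a).** Let $\sigma=s^k$, and let $\pi_j$ be the orthogonal projection onto the span of $s^0,\dots,s^j$. Since the solver is digitized, $s^j$ is a function of $\omega,Zs^0,\dots,Zs^{j-1}$.

For this proof only, use the following filtration. Reveal $\omega$ at time $0$. During $[j,j+1]$, for $0\le j\le k$, reveal the independent Gaussian innovation $Z(s^j-\pi_{j-1}s^j)$ as the endpoint of a Brownian motion, using an independent bridge.

Then $b_r$ is again a Brownian motion with a deterministic clock, and now $q_{j+1}=\|\pi_j\sigma\|^2$. For $r\in[j,j+1]$, the variables $s^0,\dots,s^j$ are known, so

$$
\|m_r\|^2-q_r\ge\|m_r\|^2-\|\pi_j\sigma\|^2=\|m_r-\pi_j\sigma\|^2 .
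$$

In particular $\|m_r\|^2\ge q_r$, and the proof of Lemma 1(a,b) applies unchanged. It gives

$$
\int_{1/3\le q_r\le2/3}\|M_r-\pi_{\lfloor r\rfloor}\sigma\|^2\,dq_r\le C\epsilon_k.\tag{B5}
$$

Cut this range at $r_0<\dots<r_n$ into pieces of clock length $h=1/(3n)$. Each $\pi_j\sigma$ is a deterministic linear combination of $s^0,\dots,s^j$. For $r\in[r_i,r_{i+1}]$, let $y_r$ be the combination representing $\pi_{\lfloor r\rfloor}\sigma$, with every $s^l$, $l>\lfloor r_i\rfloor$, replaced by $s^{\lfloor r_i\rfloor}$. Then $y_r$ is known at time $r_i$. It equals $\pi_{\lfloor r\rfloor}\sigma$ outside an event of probability at most $L_i=L(\lfloor r_i\rfloor,\lfloor r_{i+1}\rfloor)$.

Suppose $q_r-q_{r_i}\ge h/2$. The Gaussian increment $b_r-b_{r_i}$ is independent of the past, and $U_{r_i}$ is bounded below in probability, uniformly over this clock range. By (A2), there are absolute constants $c,n_0$ such that

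$$
\mathbb P\left(|M_r-y_r|\ge c\sqrt h\right)\ge\tfrac34\qquad(n\ge n_0).
$$

Thus (B5) gives

$$
C\epsilon_k\ge\frac{c^2h^2}2\sum_i\left(\tfrac34-L_i\right)\ge\frac{c^2h^2}{2}\left(\tfrac34n-L(0,k)\right).
$$

Take $n=n_0+\lceil2L(0,k)\rceil$. ∎

## Appendix C: Two Low-energy States

Mark the processes of a second state $\sigma'$ by primes, and put

$$
D_r=\|b_r-b'_r\|^2,\quad F_r=\|M_r-M'_r\|^2,\quad G_r=\|m_r-m'_r\|^2,\quad K_r=\langle b_r,b'_r\rangle .
$$

The first three are nondecreasing. Since $\mathbb EU^2=\mathbb EU'^2=1$, the Itô isometry gives

$$
dF=dD+\|U-U'\|^2dK,\qquad2\,dK=dq+dq'-dD.\tag{C1}
$$

Since $Z$ is an isometry, $G_j=D_{j+1}$ at integer depths. For $r\in[j,j+1)$ this gives $D_j\le D_r\le G_r\le D_{j+2}$, and so

$$
0\le G_r-D_r\le2(\ell_r+\ell'_r).\tag{C2}
$$

**Lemma 2.** If $q_r,q'_r\le\bar q$, then $F_r+\|U_r-U'_r\|^2\le CD_r$. There is $d_*>0$ such that, if also $q_r,q'_r\ge\underline q$ and $D_r\le d_*$, then $\|U_r-U'_r\|^2\ge cD_r$.

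*Proof.* Write $\Delta_j-\Delta_j'=\langle\sigma_j-\sigma_j',\sigma_j+\sigma_j'\rangle$. Cauchy–Schwarz gives

$$
|q_r-q'_r|\le\int_0^r|dq-dq'|\le2\sqrt{D_r}.\tag{C3}
$$

The drift of $X$ is bounded and Lipschitz. Gronwall's inequality therefore gives

$$
|X_r-X'_r|\le C\Big(\sup_{u\le r}|b_u-b'_u|+\sqrt{D_r}\Big).
$$

By Doob's inequality for the Gaussian martingale $b-b'$, we get $\|X_r-X'_r\|_{L^4}\le C\sqrt{D_r}$. The upper bounds follow.

For the lower bound, (C1) and the upper bound give $F_r\ge D_r-CD_r^2\ge D_r/2$. Drop the index $r$. Since $\chi'=-\gamma$,

$$
|q-q'|\le C|\chi(q)-\chi(q')|\le C\|U-U'\|.\tag{C4}
$$

Taylor's formula and the $L^4$ bound then give $\|V(X-X')\|\le C(\|U-U'\|+D)$.

Let $p(\theta)=\sup_{q\in[\underline q,\bar q]}\mathbb P(|V(q)|\le\theta)$. By (A3), continuity and compactness, $p(\theta)\to0$ as $\theta\to0$. For $\theta\le1$, split according to whether $|V|\le\theta$ and use Hölder's inequality:

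$$
\sqrt{D/2}\le C\left(\|X-X'\|+|q-q'|\right)\le\frac C\theta\left(\|U-U'\|+D\right)+Cp(\theta)^{1/4}\sqrt D .
$$

Choose $\theta$ small, and then $d_*$ small. ∎

**Lemma 3 (expansion).** Suppose both clocks lie in $[\underline q,\bar q]$ on $[R,R']$, and $D_{R'}\le d_*$. Let $\delta=q_{R'}-q_R>0$ and $\nu=\nu_\sigma(R,R')+\nu_{\sigma'}(R,R')$. Then

$$
\delta D_R\le C\left(D_{R'}^2+\sqrt{\nu D_{R'}}+\nu/\delta\right).
$$

*Proof.* Fix $r\in[R,R']$, and let brackets denote increments from $R$ to $r$. By Lemma 2 and (C1),

$$
c(q_r-q_R)D_R\le\tfrac12\int_R^r\|U-U'\|^2dq\le[F-G]+[G-D]+CD_{R'}^2 .
$$

Martingale increments are orthogonal to the past, so $[F]=\|[M-M']\|^2$ and $[G]=\|[M-M']+[e-e']\|^2$. Hence

$$
[F-G]\le2\sqrt{[F]}\,\|[e-e']\|\le C\sqrt{\nu D_{R'}} .
$$

By (C2), $[G-D]\le2(\ell_r+\ell_r')$. Now integrate over $r\in[R,R']$ against $dq_r$. The left side becomes $c\delta^2D_R/2$. Since $dq_r\le\ell_r\,dr$, the term $2(\ell_r+\ell'_r)$ integrates to at most $C\nu$. Divide by $\delta$. ∎

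Call two states *$(\beta,d_0)$-linked* if $D_r\le d_0$ at some depth where both clocks are at least $\beta$. Since $D_r\le\|\sigma-\sigma'\|^2$, states with $\|\sigma-\sigma'\|^2\le d_0$ are linked for every $\beta<1$.

**Lemma 4.** Let $\kappa\in(0,1)$, $\beta=\kappa^2/64$ and $d_0>0$. If $|\langle\sigma,\sigma'\rangle|\ge\kappa$ and both errors are small enough in terms of $\kappa$ and $d_0$, then $\sigma$ is $(\beta,d_0)$-linked to $\sigma'$ or to $-\sigma'$.

*Proof.* Consider a sequence of such pairs with errors at most $\epsilon\to0$. The measure $|dK|$ has mass at least $\kappa$, and $|dK|\le\sqrt{dq\,dq'}$. The interval of depths where both clocks lie in $[\beta,1-\beta]$ therefore carries mass at least $\kappa-4\sqrt\beta=\kappa/2$. Let $j_*$ be its right endpoint rounded up. By (B3), both clocks at $j_*$ are eventually below $\bar q=1-\beta/2$.

Put $p_j=\langle\sigma_j,\sigma'_j\rangle$, so that $dK=p_j\,dr$ on $[j,j+1]$. Since $\sigma_{j+1}=m_{j+1}-m_j$, Lemma 1(b) and Cauchy–Schwarz give

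$$
p_{j+1}=p_j\int_j^{j+1}\langle U,U'\rangle\,dr+\theta_j,\qquad\sum_{j<j_*}|\theta_j|\le C\sqrt\epsilon .
$$

Also $|p_0|\le\|e_0\|\|e_0'\|\le C\epsilon$, and $0\le\langle U,U'\rangle=1-\frac12\|U-U'\|^2$. Taking absolute values and summing over $j$,

$$
\int_0^{j_*}\|U-U'\|^2|dK|\le C\sqrt\epsilon .
$$

Call a depth *good* if both clocks lie in $[\beta,1-\beta]$ and $\|U-U'\|\le\epsilon^{1/8}$ there. The good depths eventually have $|dK|$-mass at least $\kappa/3$, and hence $dq$-mass at least $\kappa^2/9$. Fix $h$ with $1/h$ an integer. By the pigeonhole principle, there are good depths $r_1<r_2$ with $\tau=q_{r_2}-q_{r_1}\in[\kappa^2h/10,h]$.

By (C4), $q'_{r_2}-q'_{r_1}=\tau+o(1)$. Applying (A2) to both states gives

$$
\|V_{r_1}\Delta b-V'_{r_1}\Delta b'\|^2\le C\tau^2+o(1).
$$

The increments are independent of $\mathcal F_{r_1}$, so the left side is at least $\tau\min_\pm\|V_{r_1}\mp V'_{r_1}\|^2-o(1)$. Replacing $\sigma'$ by $-\sigma'$ changes the sign of $V'$ and preserves $U'$. Choose the better sign and let $h\to0$ slowly. At depth $r_1$ we then have $(q,U,V)-(q',U',V')\to0$ in $L^2$.

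By (A3) and parity, the continuous map $(q,x)\mapsto(q,\Phi_{xx},\Phi_{xxx})$ is injective. Since $X$ and $X'$ are tight, $X_{r_1}-X'_{r_1}\to0$ in probability. Thus $F_{r_1}\to0$. By (C2) and Lemma 1(b), $D_{r_1}\le G_{r_1}\to0$. ∎

## Appendix D: Chains of Low-energy States

**Proposition 5.** For $0<\alpha<\beta<1$ there are $d_0,c,C,\epsilon_*>0$ with the following property. Let $\sigma^0,\dots,\sigma^n$ have errors at most $\epsilon\le\epsilon_*$, with consecutive states $(\beta,d_0)$-linked. If $n\le\exp(c/\sqrt\epsilon)$, then

$$
\|B^0(\alpha)-B^n(\alpha)\|\le C\epsilon^{1/8},\qquad\|\sigma^0-\sigma^n\|\le2\sqrt{1-\alpha}+C\epsilon^{1/8}.
$$

Here $B^k$ is the Brownian motion attached to $\sigma^k$.

*Proof.* Put $\underline q=\alpha/2$, $\bar q=(1+\beta)/2$ and $g=(\beta-\alpha)/2$.

*Step 1: neighbors almost coincide at coarse levels.* We claim that consecutive states satisfy

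$$
D_r\le C_1\epsilon\quad\text{whenever }q_r\le\alpha+g.\tag{D1}
$$

Let $r_0$ be the last depth with $q=\alpha+g$, and $r_*$ the first with $q=\beta$. Then $D_{r_*}\le d_0$. For small $d_0$, (C3) keeps both clocks in $[\underline q,\bar q]$ on $[r_0,r_*]$.

Suppose $D_{r_0}>C_1\epsilon$. Cut $[r_0,r_*]$ each time $D_r$ doubles. On a piece with initial value $D$ and clock length $\delta>0$, Lemma 3 and (B4) give

$$
\delta D\le C\left(D^2+\sqrt{\epsilon D}+\epsilon/\delta\right).
$$

Hence $\delta\le C(D+\sqrt{\epsilon/D})$. Summing the two geometric series gives $g\le C(d_0+C_1^{-1/2})$. This is false for small $d_0$ and large $C_1$, which proves (D1).

*Step 2: a sequence of nested intervals.* Choose a large constant $A\ge64$, then a large constant $\Lambda$, then a small $\epsilon_*$. Set

$$
d=\Lambda\sqrt\epsilon,\qquad\lambda_i=4^{-i}\sqrt d,\qquad\delta_i=16^iAd\qquad(i\ge0).
$$

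Thus $\delta_i\lambda_i^2=Ad^2$. If $\delta_i\le1$, then $\lambda_i^2\ge\Lambda^2\epsilon$. So, taking $\Lambda^2\ge64C_1$, the distance between neighbors in (D1) is at most $\lambda_i/8$.

For an interval $I$ of indices, let $\operatorname{diam}_RI$ be the diameter of $\{b^k_R:k\in I\}$ in $\mathcal H$. It is nondecreasing in $R$.

Let $R_0$ be the first depth at which one of the clocks, say that of $\sigma^p$, reaches $\alpha$. We will show that

$$
\|b^k_{R_0}-b^p_{R_0}\|\le\sqrt d\quad\text{for all }k.\tag{D2}
$$

Suppose not. Let $I$ run from $p$ to the nearest index that violates (D2). By (D1) and (C3), all clocks of $I$ at depth $R_0$ lie in $[\underline q,\alpha]$.

We construct stages $(I,R,i)$ with $\operatorname{diam}_RI\ge\lambda_i$, starting from $(I,R_0,0)$. Each stage is assigned the length $\delta_i$. Stop as soon as the sum of assigned lengths, including the current one, exceeds $g$. Otherwise let $R'$ be the first depth at which some state of $I$ has advanced its clock by $\delta_i$ since $R$. The intervals will be nested, so all clocks of $I$ stay in $[\underline q,\alpha+g]$. There are three moves.

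*Growth.* If $\operatorname{diam}_{R'}I\ge4\lambda_i$ and $i\ge1$, pass to $(I,R',i-1)$.

*Bisection.* If $\operatorname{diam}_{R'}I\ge4\lambda_i$ and $i=0$, split $I$ into two halves that share a middle index. One half $I'$ has diameter at least $\lambda_0$ at depth $R'$. Pass to $(I',R',0)$. By (D1), $I$ has at least two steps, so $I'$ has at most $2/3$ as many.

*Stall.* Suppose $\operatorname{diam}_{R'}I<4\lambda_i$. The clock advance of a state is $\|b_{R'}-b_R\|^2$, and $4\lambda_i\le\sqrt{\delta_i}/2$. So every state of $I$ advances by between $\delta_i/4$ and $\delta_i$.

Call a state *light* if its expense on $[R,R']$ is at most $d^2\delta_i$, and *heavy* otherwise. For two light states, Lemma 3 gives

$$
\delta_iD_R\le C\left(\lambda_i^4+d\lambda_i\sqrt{\delta_i}+d^2\right)\le C\sqrt A\,d^2 .
$$

Here $C$ does not depend on $A$. Hence $D_R\le C\lambda_i^2/\sqrt A\le(\lambda_i/8)^2$ for large $A$.

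Take two indices of $I$ at distance at least $\lambda_i$ at depth $R$. If the interval they span has no light state, call it $I'$. Otherwise its first and last light states are within $\lambda_i/8$ of each other. One endpoint is then at distance at least $7\lambda_i/16$ from the first light state met on moving inward. Dropping that light state loses at most $\lambda_i/8$.

In both cases we obtain an interval $I'\subset I$ of heavy states with $\operatorname{diam}_RI'\ge\lambda_i/4=\lambda_{i+1}$. Pass to $(I',R',i+1)$.

*Step 3: counting the moves.* The construction stops, because each length is at least $Ad$. Let $\Sigma$ be the total length of the stalls. A state in the final interval was heavy at every stall. By (B4), $d^2\Sigma\le C\epsilon$, so $\Sigma\le C/\Lambda^2\le g/34$ for large $\Lambda$.

Each growth move from scale $i$ can be matched with a distinct earlier stall from scale $i-1$. So can the last, unexecuted stage if it has $i\ge1$. Each of these is $16$ times as long as its matched stall. If $h$ is the number of bisections, then

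$$
g<17\Sigma+(h+1)Ad .
$$

Therefore $h+1>g/(2A\Lambda\sqrt\epsilon)$. But $n\ge(3/2)^h$, which contradicts $n\le\exp(c/\sqrt\epsilon)$ when $c$ and $\epsilon_*$ are small. This proves (D2).

*Step 4: conclusion.* By (D2) and (C3), all clocks at $R_0$ are within $2\sqrt d$ of $\alpha$. Hence $\|B^k(\alpha)-b^k_{R_0}\|^2\le2\sqrt d$, which with (D2) gives the first bound.

By (B1), $\|\sigma^k-m^k_{R_0}\|^2\le1-\alpha+2\sqrt d$. Lemmas 1(b) and 2 give $\|m^0_{R_0}-m^n_{R_0}\|\le C\sqrt d$. The second bound follows. ∎

**Proof of Theorem 2(a).** Apply Proposition 5 with $\alpha=1-\rho/2$ and $\beta=1-\rho/4$, and put $\mu_*=d_0/8$. Divide the steps into consecutive blocks with at most $2\mu_*$ crossings per spin, all but the last having at least $\mu_*$. The block endpoints form a linked chain with $n\le1+L/\mu_*$.

Its ends are at distance at least $2\sqrt\rho$. For small $\epsilon$ this exceeds $\sqrt{2\rho}+C\epsilon^{1/8}$. Hence $n>\exp(c/\sqrt\epsilon)$, and the claim follows after decreasing $c$ and $\epsilon_*$. ∎

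**Proof of Theorem 3(a).** Take $\beta=\kappa^2/64$ and $\alpha=\beta/2$, with $c$ and $d_0$ from Proposition 5. Suppose that $\epsilon_k\le c^2/(4\log^2k)$ for all large $k$. By Lemma 4 we can change the global signs of the readouts, one after another, so that consecutive ones are eventually linked.

Let $k_i=2^{2^i}$. The chain from $k_i$ to $k_{i+1}=k_i^2$ has errors at most $\epsilon=c^2/(4\log^2k_i)$ and length at most $\exp(c/\sqrt\epsilon)$. Proposition 5 gives

$$
\|B^{k_i}(\alpha)-B^{k_{i+1}}(\alpha)\|\le C2^{-i/4}.
$$

So $B^{k_i}(\alpha)$ converges in $\mathcal H$ to a vector of squared norm $\alpha$.

However, for any state, $B(\alpha)$ has no component in $\mathcal H_0$, and its component in $\mathcal H_{j+1}$ has squared norm at most $\Delta_j$. By (B3), every component of the limit vanishes. This is a contradiction. ∎

## Appendix E: Matching Solvers

**The basic state.** We use incremental message passing [4,5]. As in Ref. [6], the Brownian path between two products is filled in with independent noise.

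Choose a seed $v_0\in\mathcal H_0$, linear in $\omega_1,\omega_2$, with $\|v_0\|^2=\delta\le1/2$. Define recursively

$$
b_0=0,\qquad b_{j+\tau}=b_j+W^j_\tau(v_j),\qquad v_{j+1}=M_{j+1}-M_j,
$$

where $M$ is the Parisi martingale driven by $b$. By (A1), each complete increment $v_j$ lies in $\mathcal H_j$ and has squared norm $\delta$. Thus $q_r=\delta r$. Stop at $r=1/\delta$ and put $\sigma=M_{1/\delta}$, which is a state.

Its components are $\sigma_0=0$, then $\sigma_j=v_j$ for $1\le j\le1/\delta$, and then one partial increment. By the Itô isometry,

$$
\langle\sigma,Z\sigma\rangle=\sum_{j\ge1}\langle\sigma_{j+1},Z\sigma_j\rangle=\int_\delta^1\chi\,dq .
$$

Since $\chi\le1$, this gives $\epsilon(\sigma)\le\delta$.

Any countable family of these states can be realized by one solver, at a cost of $\lceil1/\delta\rceil$ products each. Indeed, the bridges $W^j_\tau(v_j)-\tau Zv_j$ are jointly independent of $\omega$ and of all the variables $Zv$. They can therefore be generated from fresh site noise. Each $v_{j+1}$, and finally $\sigma$, is a bounded Borel function of the bridges and of the fields already computed. The solver obtains $Zv_j$ from $Jv_j$ by subtracting the reaction term, a fixed linear combination of $v_0,\dots,v_{j-1}$. Its limit variables then have the joint law just constructed.

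**Dependence on the seed.** Compare seeds $v_0,v'_0$ with $\delta'\le\delta$, and put $w_j=\|v_j-v'_j\|^2$. The derivations of (C1) and of the upper bound in Lemma 2 apply unchanged to these $b,b'$. Since $|dK|\le\delta\,dr$, for $(j+1)\delta\le\bar q$ we have

$$
w_{j+1}=F_{j+1}-F_j\le w_j+C\delta D_{j+1},\qquad D_{j+1}=D_j+w_j .
$$

The quantity $w_j+\sqrt\delta\,D_{j+1}$ therefore grows by a factor at most $1+C\sqrt\delta$ per step. At $j=\lfloor\bar q/\delta\rfloor$ we obtain

$$
F_j\le CD_j\le e^{C/\sqrt\delta}\,\|v_0-v_0'\|^2 .
$$

Also $\|\sigma-M_j\|^2=1-j\delta$ and $\|\sigma'-M'_j\|^2=1-j\delta'$. Given $\mu>0$, choose $\bar q$ close to $1$. It follows that there is $C_\mu$ such that, for small $\delta$,

$$
\|v_0-v'_0\|\le e^{-C_\mu/\sqrt\delta}\quad\Longrightarrow\quad\|\sigma-\sigma'\|^2\le4\mu.\tag{E1}
$$

**Proof of Theorem 2(b).** Take $v_0=\sqrt\epsilon\,(\omega_1\cos\theta+\omega_2\sin\theta)$. Move $\theta$ from $0$ to $\pi$ in $\lceil\pi e^{C_\mu/\sqrt\epsilon}\rceil$ equal steps, and read out the corresponding states. All errors are at most $\epsilon$, and (E1) gives $\mu_k\le\mu$. The construction is odd in $v_0$, so the last state is the negative of the first. Finally, $L$ is at most the number of steps. ∎

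**Proof of Theorem 3(b).** Put $\mu=(1-\kappa)/2$. For large $n$, use the seed $\sqrt{\delta_n}\,\omega_1$ with $\sqrt{\delta_n}=C_\mu/\log n$. Consecutive seeds differ by at most $1/n=e^{-C_\mu/\sqrt{\delta_n}}$. By (E1), consecutive states have overlap at least $\kappa$.

Compute these states in order, one product per step, and always read out the last completed state. State $n$ costs $O(\log^2n)$ products. For large $k$, the index reached after $k$ steps is therefore at least $\sqrt k$. Hence $\epsilon_k\le4C_\mu^2/\log^2k$. ∎

**Proof of Theorem 1(b).** Take the basic state $\sigma$ with $\delta=\epsilon/2$. Working backward from the last instruction, replace each site-wise function by a Lipschitz function that is close to it in $L^2$ of the limiting law of its arguments. Then round each vector that is multiplied by $J$ to a sufficiently fine and wide finite grid.

Since $Z+Z^*$ is bounded, the new output $y$ can be made arbitrarily close to $\sigma$ in $\mathcal H$. So can $\operatorname{sgn}y$, because $|\operatorname{sgn}y-\sigma|\le2|y-\sigma|$. We may thus assume that $\operatorname{sgn}y$ has error at most $\epsilon$.

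A vector $v$ with finitely many possible values is a linear combination of the vectors $\operatorname{sgn}(v-\theta)$, where the threshold $\theta$ lies below the smallest value or between consecutive values. Read out these sign vectors in increasing order of $\theta$ and multiply each by $J$. This yields $Jv$ by linearity.

Each spin changes sign at most once during such a sweep. It changes sign at most once more on passing to the next sweep or to the final readout $\operatorname{sgn}y$. The resulting solver is digitized, and $L\le2\lceil2/\epsilon\rceil\le4/\epsilon+3$. ∎
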